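# The Smoothing Parameter Chosen by Summed Cross-Validation in Functional Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silverman (1996) chooses the parameter $\alpha$ of his smoothed principal components by adding up the leave-one-curve-out errors of reconstruction from $1,2,\dots,M$ components. It is shown that the truncation point $M$ can decide the outcome. The $n$ curves are taken to be periodic and Gaussian, with known mean and local spectrum $\sigma^2(t)|k|^{-a}$. The penalty is the integrated squared second derivative, and $\alpha$ ranges over a geometric grid. If $\sigma$ is not constant and $2\le a<5/2$, a range that includes curves as rough as diffusions, then the full sum selects an $\alpha$ of exact order $n^{-4}$. The roughness of every estimated component then grows at least as fast as $n^{4-a}$. Weaker upper bounds on the selected $\alpha$ are obtained for $5/2\le a\le4$. The cause is that every fixed $\alpha>0$, however small, inflates the high-order reconstruction errors by the same explicit factor. If $M$ is held fixed instead, the roughness stays bounded under a smoothness condition and an eigenvalue gap condition.

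*Key words and phrases.* Cross-validation, functional data analysis, reconstruction error, roughness penalty, spectral asymptotics, undersmoothing.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random curves whose principal component functions are to be estimated. Silverman (1996) smooths the estimates by making them orthonormal in the inner product $\int fg+\alpha\int f''g''$. One value of $\alpha$ serves for all the components, and his Section 7 gives a cross-validation score to match. For each $m$, every curve is reconstructed from the first $m$ components of the other curves, and the errors are added over $m=1,\dots,M$. The truncation point may be as large as $n-1$ and is otherwise left to the user. The procedure also appears in Chapter 9 of Ramsay and Silverman (2005).

We ask which $\alpha$ this score selects, and whether $M$ matters. Since the late terms of the sum are small, one might expect them to be harmless. For a natural class of nonstationary Gaussian processes we find that they control the choice. With $M=n-1$, the cut-off frequency $\alpha^{-1/4}$ of the selected smoother is of the order of the number of curves, whatever the leading components look like. Almost none of the noise in those components is then removed.

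Earlier theory concerns a prescribed smoothing parameter. This is so for Pezzulli and Silverman (1993), who studied the method of Rice and Silverman (1991). It is also so for the results on Silverman's method in his own paper, in Qi and Zhao (2011) and in Lakraj and Ruymgaart (2017). The closest observation is empirical: Huang, Shen and Buja (2008, Section 6.1) reported that Silverman's cross-validated method undersmoothed a set of call centre curves, and they proposed a different score. We know of no earlier theorem on the value selected by the summed score.

Section 2 gives the notation and assumptions, and Section 3 states the results. Section 4 finds the effect of smoothing on components of high order. The selected parameter is bounded above in Section 5 and below in Section 6. Section 7 treats a fixed truncation point, and Section 8 notes what remains open.

## 2. Notation and assumptions

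All functions are periodic on $[0,2\pi]$. Write $\langle f\rangle$ for the average of $f$, and put $(f,g)=\langle fg\rangle$ and $[f,g]=(f'',g'')$. Let $Q$ be the fourth-derivative operator, and define the Fourier multipliers
$$D=(I+Q)^{1/4},\qquad S=(I+\alpha Q)^{-1/2},\qquad B=I-S^2 .$$
For operators, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. Inequalities between operators refer to quadratic forms.

The covariance $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\gamma_j$. Put $T_m=\sum_{j>m}\lambda_j$. Hats denote the same quantities for $\hat\Gamma=n^{-1}\sum X_i\otimes X_i$, and $\hat\Gamma^{[i]}$ is the sample covariance with $X_i$ omitted.

Let $\Gamma'$ be any covariance operator, and let $S\Gamma'S$ have decreasing eigenvalues $\tilde\lambda_j$ and orthonormal eigenfunctions $\psi_j$. The smoothed components of $\Gamma'$ are $\tilde\gamma_j=S\psi_j$. Let $P_m=P_m(\Gamma',\alpha)$ be the $L^2$ projection onto the span of the first $m$ of them. The expected error in reconstructing a new curve is
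$$r_m(\Gamma',\alpha)=\operatorname{tr}\Gamma(I-P_m)\ \ge\ T_m .$$
Silverman's score, divided by $n$, is
$$\mathrm{cv}(\alpha)=\sum_{m=1}^M\mathrm{cv}_m(\alpha),\qquad \mathrm{cv}_m(\alpha)=\frac1n\sum_{i=1}^n\|X_i-P_m(\hat\Gamma^{[i]},\alpha)X_i\|^2, \tag{1}$$
where $M\le n-1$ is nonrandom. The following assumptions hold throughout.

1. The curves are independent and Gaussian, with mean known to be zero.
2. For some $2\le a\le4$,
$$\Gamma=D^{-a/2}(\sigma^2+K)D^{-a/2}, \tag{2}$$
where $\sigma$ is multiplication by a positive continuous function, $K$ is compact and self-adjoint, and $\sigma^2+K\ge cI$ for some $c>0$.
3. The selected value $\hat\alpha$ minimizes (1) over a grid consisting of $0$ and those numbers $\alpha_0q^{-j}$, $j=0,1,\dots$, that exceed $n^{-b}$. Here $\alpha_0>0$, $q>1$ and $b>4$ are fixed.

Silverman also uses a geometric grid with zero added. Assumption 2 holds for $X(t)=\sigma(t)X_0(t)$ if $\sigma$ is infinitely differentiable and $X_0$ is stationary, with positive Fourier variances asymptotic to $|k|^{-a}$. Indeed, $D^{a/2}\sigma D^{-a/2}$ is invertible and differs from $\sigma$ by a compact operator. The periodic Ornstein–Uhlenbeck process has $a=2$. Any finite number of independent smooth Gaussian modes may be added to $X$, since this changes only $K$.

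Positive constants $c$ and $C$ depend only on $\Gamma$ and the grid parameters, and $\asymp$ means equality up to such constants. For $0\le\alpha\le\alpha_0$,
$$\Gamma\asymp D^{-a},\qquad \|BD^{-a}\|\le\alpha^{a/4},\qquad \operatorname{tr}B\Gamma\asymp\alpha^{(a-1)/4}. \tag{3}$$

## 3. Statement of the results

The first result involves no sampling.

**Theorem 1.** *For every fixed $\alpha>0$,*
$$\lim_{m\to\infty}\frac{r_m(\Gamma,\alpha)}{T_m}=\frac{\langle\sigma^{10/(a+4)}\rangle\,\langle\sigma^{2/(a+4)}\rangle^{a-1}}{\langle\sigma^{2/a}\rangle^{a}} . \tag{4}$$
*The limit exceeds $1$ unless $\sigma$ is constant.*

The first $m$ principal components resolve frequencies near $t$ up to a multiple of $\sigma(t)^{2/a}$. For the smoothed components the exponent is $2/(a+4)$, so their resolution is wrongly distributed over the interval. The value of $\alpha$ determines only the index, about $\alpha^{-1/4}$, at which this begins. Cross-validation responds by pushing that index out to the end of the sum.

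**Theorem 2.** *Suppose that $\sigma$ is not constant and that $M\to\infty$ with $n$.*

(i) *If $2\le a<5/2$, then $\Pr(\hat\alpha\le CM^{-4})\to1$.*

(ii) *If $2\le a<5/2$ and $M=n-1$, then $\Pr(cn^{-4}\le\hat\alpha\le Cn^{-4})\to1$.*

(iii) *If $5/2<a\le4$, then $\hat\alpha=O_P(M^{-4}+n^{-2/(a-2)})$. If $a=5/2$, then $\hat\alpha=O_P(M^{-4}+n^{-4}\log^8n)$.*

No spacing of the eigenvalues is assumed. In the next two statements, $\tilde\gamma_k$ is computed from $\hat\Gamma$ and $\hat\alpha$.

**Corollary 1.** *Under the conditions of Theorem 2(ii), with probability tending to one, $[\tilde\gamma_k,\tilde\gamma_k]\ge cn^{4-a}$ for all $k\le n$. If $k$ is fixed and $\lambda_k$ is simple, then $\|\tilde\gamma_k-\hat\gamma_k\|^2=O_P(n^{-a})$ for a suitable choice of sign.*

The squared error of the raw estimate $\hat\gamma_k$ is of order $n^{-1}$, so the smoothing is negligible by comparison. The last theorem shows that the length of the sum is responsible.

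**Theorem 3.** *Suppose that $M$ is fixed, that $\lambda_1>\dots>\lambda_{M+1}$ and that $D^a\Gamma$ is bounded. Then $\Pr(\hat\alpha\ge cn^{-4/(a+1)})\to1$, and $[\tilde\gamma_k,\tilde\gamma_k]=O_P(1)$ for each fixed $k$. For $m\le M$, $P_m(\hat\Gamma,\hat\alpha)$ converges in probability to the projection onto the span of $\gamma_1,\dots,\gamma_m$.*

The operator $D^a\Gamma$ is bounded in the examples of Section 2.

## 4. Components of high order

### 4.1. Preliminary bounds

Following the use of weighted covariances in Reiss and Wahl (2020), we measure errors relative to the size of the $m$th eigenvalue. For real $m\ge1$, put
$$W_m=(D^{-a}+m^{-a}I)^{1/2},\qquad \eta_m(\Gamma')=\|W_m^{-1}(\Gamma'-\Gamma)W_m^{-1}\| . \tag{5}$$
Then $\eta_m$ increases with $m$, and $\Gamma'+m^{-a}I\asymp W_m^2$ when $\eta_m$ is small enough.

Koltchinskii and Lounici (2017) showed that a Gaussian sample covariance satisfies
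$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\{(t/n)^{1/2},t/n\}$$
with probability at least $1-e^{-t}$, whenever $t\ge\operatorname{tr}\Sigma/\|\Sigma\|$. The covariance of $W_m^{-1}X$ has norm of order 1 and trace of order $m$. Hence, for $\Gamma'=\hat\Gamma$ or $\hat\Gamma^{[i]}$ and $m\le t\le n$,
$$\Pr\{\eta_m>C(t/n)^{1/2}\}\le e^{-t},\qquad E\eta_m\le C(m/n)^{1/2}. \tag{6}$$

**Lemma 1.** *Put $\ell=m^{-a}/(1+\alpha m^4)$. There is $\eta_0>0$ such that, if $\eta_m(\Gamma')\le\eta_0$ and $0\le\alpha\le\alpha_0$, then*
$$\tilde\lambda_m\asymp\tilde\lambda_{m+1}\asymp\ell,\qquad \|(I-P_m)D^{-a/2}\|\le Cm^{-a/2},\qquad r_m\le Cm^{1-a}.$$

**Proof.** Let $F_0=D^{-a}+\ell S^{-2}$. Considering frequencies above and below $m$ separately gives $W_m^2\le2F_0$. Thus $\pm(\Gamma'-\Gamma)\le C\eta_m(\Gamma+\ell S^{-2})$, and the min–max principle yields
$$|\tilde\lambda_j(\Gamma')-\tilde\lambda_j(\Gamma)|\le C\eta_m\{\tilde\lambda_j(\Gamma)+\ell\}. \tag{7}$$
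By (3), $\tilde\lambda_j(\Gamma)\asymp j^{-a}/(1+\alpha j^4)$, which proves the first assertion. We also have $F:=\Gamma'+\ell S^{-2}\ge cW_m^2$.

Let $x$ be a trigonometric polynomial, with expansion $S^{-1}x=\sum x_j\psi_j$. Its squared distance from the range of $P_m$, in the form $F$, is $\sum_{j>m}(\tilde\lambda_j+\ell)|x_j|^2$. On the other hand,
$$\|F^{-1/2}(\Gamma'-\mu S^{-2})x\|^2=\sum_j\frac{(\tilde\lambda_j-\mu)^2}{\tilde\lambda_j+\ell}|x_j|^2 .$$
Since $F\ge cW_m^2\ge cm^{-a}I$, it follows for $\mu>\tilde\lambda_{m+1}$ that
$$\|(I-P_m)x\|\le\frac{Cm^{a/2}\ell}{\mu-\tilde\lambda_{m+1}}\,\|W_m^{-1}(\Gamma'-\mu S^{-2})x\| . \tag{8}$$
If $x$ has degree at most $m$, letting $\mu\to\infty$ gives $\|(I-P_m)x\|\le Cm^{-a/2}\|D^{a/2}x\|$. The same bound is trivial when $x$ contains only frequencies above $m$. This proves the second assertion.

Finally, $\Theta=D^{-a/2}(I-P_m)D^{-a/2}$ is bounded by both $Cm^{-a}I$ and $D^{-a}$. Therefore $r_m\le C\operatorname{tr}\Theta\le Cm^{1-a}$. □

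### 4.2. The limiting error

For $0\le u\le\infty$, define
$$w_u(\xi)=\frac{1+u\xi^4}{1+u},\qquad p_u(t,\xi)=\frac{\sigma(t)^2|\xi|^{-a}}{w_u(\xi)},$$
with $w_\infty(\xi)=\xi^4$. Since $p_u$ decreases strictly from $\infty$ to $0$ in $|\xi|$, there is a unique level $\theta$ at which $\{p_u>\theta\}$ has measure one under $dt\,d\xi/2\pi$. This set has the form $\{|\xi|<\phi_u(t)\}$, where $2\langle\phi_u\rangle=1$.

**Proposition 1.** *Let $m\to\infty$, and let $\alpha\le\alpha_0$ and $\Gamma'$ vary with $m$ so that $\alpha m^4\to u$ and $\eta_m(\Gamma')\to0$. Then*
$$m^{a-1}r_m(\Gamma',\alpha)\to\Psi(u):=\frac2{a-1}\langle\sigma^2\phi_u^{1-a}\rangle . \tag{9}$$

For $\alpha=0$ and $\Gamma'=\Gamma$, this is a classical kind of eigenvalue asymptotics; see Widom (1963). For $\alpha>0$ the smoothed components are not orthogonal, and their span has to be located.

**Proof.** We work with complex functions, which changes no traces. Divide the integers into consecutive blocks of length $d=\lfloor\sqrt m\rfloor$. For each block and each $t_e\in\{2\pi j/d:0\le j<d\}$, define the wave packet
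$$e(t)=d^{-1/2}\sum_{k\in\text{block}}\exp\{ik(t-t_e)\}.$$
Let $m\xi_e$ be the first frequency of the block. The packets form an orthonormal basis, and the points $(t_e,\xi_e)$ form a lattice with cells of area $2\pi/m$. Write $p(e)=p_u(t_e,\xi_e)$.

Fix $\varepsilon>0$, and call a packet *central* if $\varepsilon\le|\xi_e|\le1/\varepsilon$. Since $|e|^2$ is a Fejér kernel and $K$ is compact,
$$(\sigma^2+K)e=\sigma(t_e)^2e+o(1)$$
in norm, uniformly over central packets. The multipliers $m^aD^{-a}$ and $m^a\ell S^{-2}$ act on the corresponding blocks as the scalars $|\xi_e|^{-a}$ and $w_u(\xi_e)$, up to $o(1)$.

*Bounding the eigenvalue.* We claim that $\limsup\tilde\lambda_{m+1}/\ell\le\theta$. By (7), it is enough to take $\Gamma'=\Gamma$. Let $\theta<\mu'<\mu$. The number of $\tilde\lambda_j$ exceeding $\mu\ell$ is the trace of the positive spectral projection $\Pi$ of
$$\Xi=F_0^{-1/2}(\Gamma-\mu\ell S^{-2})F_0^{-1/2}.$$
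We have $0\le\Xi+\mu I\le Cm^aD^{-a}$, and hence $\mu\Pi\le Cm^aD^{-a}$. The noncentral packets therefore contribute at most $C\varepsilon m$ to $\operatorname{tr}\Pi$ for large $m$.

A central packet with $p(e)\le\mu'$ is an approximate eigenfunction of $\Xi$, with eigenvalue negative and bounded away from zero. For such packets $\|\Pi e\|\to0$ uniformly. The proportion $m^{-1}\#\{e:p(e)>\mu'\}$ has a limit below one. Taking $\varepsilon$ small gives $\operatorname{tr}\Pi<m$ for large $m$, which proves the claim.

*Locating the span.* Because $\|W_m^{-1}D^{-a/2}\|\le1$ and $\eta_m\to0$, central packets satisfy
$$\|W_m^{-1}\{\Gamma'-p(e)\ell S^{-2}\}e\|=o(m^{-a/2}).$$
By (8), $\|P_me\|\to1$ uniformly over central packets with $p(e)>\theta+\varepsilon$. The number of these packets, divided by $m$, tends to one as first $m\to\infty$ and then $\varepsilon\to0$. Since $\sum_e\|P_me\|^2=m$, we obtain
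$$\sum_e\bigl|\,\|P_me\|^2-1\{p(e)>\theta\}\bigr|=o(m).$$

*Computing the error.* We have $r_m=\sum_e(\Theta e,(\sigma^2+K)e)$. By Lemma 1 and the Cauchy–Schwarz inequality, the noncentral packets contribute at most $C\varepsilon^{1/2}m^{1-a}$. Each central packet contributes
$$m^{-a}\{\sigma(t_e)^2|\xi_e|^{-a}\|(I-P_m)e\|^2+o(1)\}.$$
Summing and letting $\varepsilon\to0$ gives the integral of $\sigma^2|\xi|^{-a}$ over $\{|\xi|>\phi_u(t)\}$, which is $\Psi(u)$. □

**Proof of Theorem 1.** We have $\phi_0\propto\sigma^{2/a}$ and $\phi_\infty\propto\sigma^{2/(a+4)}$, so $\Psi(\infty)/\Psi(0)$ equals the right side of (4). Hölder's inequality gives
$$\langle\sigma^{2/a}\rangle^a\le\langle\sigma^2\phi_u^{1-a}\rangle\langle\phi_u\rangle^{a-1},$$
that is, $\Psi(u)\ge\Psi(0)$. Equality requires $\sigma^2\phi_u^{-a}=\theta w_u(\phi_u)$ to be constant. For $u>0$, this forces $\phi_u$, and then $\sigma$, to be constant. □

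We shall need a uniform version. If $\sigma$ is not constant, then, after reducing $\eta_0$, there are $c$ and $m_0$ such that
$$r_m(\Gamma',\alpha)-T_m\ge cm^{1-a}\quad\text{whenever } m\ge\max(m_0,\alpha^{-1/4})\text{ and }\eta_m(\Gamma')\le\eta_0 . \tag{10}$$
Otherwise a sequence of counterexamples would have a subsequence with $\alpha m^4\to u\in[1,\infty]$, contradicting $\Psi(u)>\Psi(0)$.

## 5. The upper bound on the selected parameter

### 5.1. Controlling the individual scores

Eigenvalues may be arbitrarily close together, so we cannot rely on the effect of deleting a curve being small. Instead we compare the early scores with $\hat T_m$, and the late ones with
$$R_m(\alpha)=\frac1n\sum_i r_m(\hat\Gamma^{[i]},\alpha).$$

By (6), there is $c_0\in(0,1)$ such that $\eta_{c_0n}\le\eta_0$ for $\hat\Gamma$ and all the $\hat\Gamma^{[i]}$, except with probability $O(e^{-cn})$. The scores and $\hat T_m$ are at most $\operatorname{tr}\hat\Gamma$. The exceptional events therefore add only $O(e^{-cn})$ to the expectations below, and we disregard them. Put
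$$\nu=\min(\alpha^{-1/4},c_0n),\qquad \rho_m=m^{3/2-a}n^{-1/2}.$$

**Lemma 2.** *There is $c_1>0$ such that the following hold uniformly in $0\le\alpha\le\alpha_0$.*

(a) *For $m\le n-1$, $E\,\mathrm{cv}_m(\alpha)\le Cm^{1-a}$ and $E|\mathrm{cv}_m(\alpha)-R_m(\alpha)|\le Cm^{1/2-a}$.*

(b) *For $m\le c_1\nu$, $E\{\hat T_m-\mathrm{cv}_m(\alpha)\}_+\le Cm\nu^{-a}$.*

(c) *For $m\le c_1\nu$, $E|\mathrm{cv}_m(\alpha)-\hat T_m|\le C(\rho_m+m\nu^{-a})$.*

*Moreover, whenever $\eta_m(\Gamma')\le\eta_0$,*
$$r_m(\Gamma',\alpha)-T_m\le C(\eta_mm^{1-a}+m\alpha^{a/4}). \tag{11}$$

**Proof of (a).** Given the other curves, the $i$th term of $\mathrm{cv}_m$ has mean $r_m$ and variance $2\|(I-P_m)\Gamma(I-P_m)\|_2^2$. By Lemma 1, the variance is at most $Cm^{-a}m^{1-a}$. For $m>c_0n$, use $I-P_m\le I-P_{\lfloor c_0n\rfloor}$.

**Proof of (b).** Compute the components from $\Gamma'=\hat\Gamma^{[i]}$. Let $G$ be the $L^2$ Gram matrix of $\tilde\gamma_1,\dots,\tilde\gamma_m$, and put $z_j=(\tilde\gamma_j,X_i)$. Then
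$$\|P_mX_i\|^2=|z|^2+z^T(G^{-1}-I)z .$$
Let $\Pi^{[i]}$ and $\Pi$ be the leading rank-$m$ eigenprojections of $S\hat\Gamma^{[i]}S$ and $S\hat\Gamma S$. Each maximizes the variance explained in its own sample. Adding the two resulting inequalities gives
$$|z|^2=\|\Pi^{[i]}SX_i\|^2\le\|\Pi SX_i\|^2.$$
The average of $|z|^2$ over $i$ is thus at most $\operatorname{tr}\Pi S\hat\Gamma S\le\sum_{j\le m}\hat\lambda_j$. It remains to bound the mean of $z^T(G^{-1}-I)z$.

The entries of $I-G$ are $(\psi_j,B\psi_k)$. With $\Lambda=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_m)$, it follows that
$$0\le I-G\le\|B^{1/2}S\Gamma'SB^{1/2}\|\,\Lambda^{-1}\le C\nu^{-a}\Lambda^{-1},$$
by (3) and $\Gamma'\le CW_\nu^2$. Since $\tilde\lambda_m\ge cm^{-a}$, a small $c_1$ ensures $I-G\le I/2$. Then $G^{-1}-I\le C\nu^{-a}\Lambda^{-1}$. Finally, the conditional mean of $z_j^2$ is
$$(\tilde\gamma_j,\Gamma\tilde\gamma_j)\le C(\tilde\lambda_j+m^{-a})\le C\tilde\lambda_j,$$
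which proves (b).

**Proof of (11) and (c).** Let $\Pi_0$ and $\Pi$ be leading rank-$m$ eigenprojections of $\Sigma=S\Gamma S$ and $\Sigma'=S\Gamma'S$. Since $SW_m^2S\le C(\Sigma'+m^{-a}I)$, the operator $W_mS(I-\Pi)SW_m$ has norm at most $Cm^{-a}$. The same holds with $\Pi_0$ in place of $\Pi$. The difference of these two operators has rank at most $2m$, so
$$|\operatorname{tr}(\Sigma'-\Sigma)(\Pi-\Pi_0)|\le C\eta_mm^{1-a}. \tag{12}$$
Using $G\le I$, and then the optimality of $\Pi$ for $\Sigma'$, we find
$$\operatorname{tr}\Gamma P_m\ge\operatorname{tr}\Sigma\Pi\ge\operatorname{tr}\Sigma\Pi_0-C\eta_mm^{1-a}.$$
The eigenvalues of $\Sigma$ are those of $\Gamma-\Gamma^{1/2}B\Gamma^{1/2}$, and so lie within $C\alpha^{a/4}$ of the $\lambda_j$. This proves (11).

Applying (12) with $\alpha=0$ and $\Gamma'=\hat\Gamma$ gives $E\hat T_m\ge T_m-C\rho_m$. Together with (11) and (6), this bounds $E\{\mathrm{cv}_m(\alpha)-\hat T_m\}$ above. Part (b) bounds the negative part, and (c) follows. □

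### 5.2. Proof of Theorem 2(i) and (iii)

*General structure.* Define
$$\Omega(x)=\sum_{m\le\min(x,n^{0.9})}|\mathrm{cv}_m(0)-\hat T_m|+\sum_{m\le x}\{R_m(0)-T_m\},$$
$$Z_h(\alpha)=\sum_{m\le h}\{\hat T_m-\mathrm{cv}_m(\alpha)\}_++\sum_{h<m<n}\bigl\{|\mathrm{cv}_m(\alpha)-R_m(\alpha)|+|\mathrm{cv}_m(0)-R_m(0)|\bigr\}.$$
For $h\le\min(x,n^{0.9})$,
$$\sum_{m\le x}\{\mathrm{cv}_m(\alpha)-\mathrm{cv}_m(0)\}\ge\sum_{h<m\le x}\{R_m(\alpha)-T_m\}-\Omega(x)-Z_h(\alpha). \tag{13}$$
The sum on the right has nonnegative terms, and (10) bounds it below. The quantity $\Omega(x)$ does not depend on $\alpha$. Lemma 2 gives $E\Omega(x)\le C\sum_{m\le x}\rho_m$. For $h=\nu^{0.9}$ and $\nu$ large, it also gives
$$EZ_h(\alpha)\le C(h^2\nu^{-a}+h^{3/2-a})\le C\nu^{2-a-1/5}. \tag{14}$$

Put $M'=\min(M,c_0n)$ and $\beta(v)=\int_v^{M'}x^{1-a}dx$. Suppose that $\max(m_0,\alpha^{-1/4})\le v\le M'/2$. Then $\beta(v)\ge cv^{2-a}$, and (10) supplies a constant $c_2>0$ with
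$$\sum_{v\le m\le M'}\{R_m(\alpha)-T_m\}\ge2c_2\beta(v).$$

*Small values of $\alpha$.* Consider the grid points with $\nu_0\le\alpha^{-1/4}\le M'/2$, where $\nu_0$ is a large constant. By (14), $Z_h(\alpha)$ exceeds $c_2\beta(\nu)$ with probability at most $C\nu^{-1/5}$. Since the grid is geometric, these probabilities add up to at most $C\nu_0^{-1/5}$.

*The remaining values.* Only finitely many grid points have $\alpha^{-1/4}<\nu_0$. For fixed $\alpha$ and $m$, we claim that
$$\mathrm{cv}_m(\alpha)=\operatorname{tr}\hat\Gamma\{I-P_m(\hat\Gamma,\alpha)\}+o_P(1)\ge\hat T_m+o_P(1). \tag{15}$$
The reciprocal of the $m$th eigenvalue gap of $S\hat\Gamma S$ is $O_P(n^{1/2})$, even at a population tie. This is because the rescaled sample eigenvalues in a tied group converge in law to those of a nondegenerate Gaussian symmetric matrix [Anderson (1963); Dauxois, Pousse and Romain (1982)]. Since $\max_i\|\hat\Gamma^{[i]}-\hat\Gamma\|=O_P(n^{-1}\log n)$, it follows that $\max_i\|\Pi^{[i]}-\Pi\|=o_P(1)$. The range of $\Pi$ lies within $o_P(1)$ of a fixed finite-dimensional space, on which $S$ is bounded below. The projections $P_m$ are therefore uniformly close as well, proving (15).

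For these grid points take $h=v_0-1$, where $v_0\ge\nu_0$ is a large fixed integer. By (15) and Lemma 2(a), each has $Z_h(\alpha)\le c_2\beta(v_0)$ except with probability $Cv_0^{-1/2}+o(1)$.

*Conclusion.* Given $\varepsilon>0$, choose first $\nu_0$ and then $v_0$ large. Apply (13) with $x=M$, and use $\mathrm{cv}(\hat\alpha)\le\mathrm{cv}(0)$. With probability at least $1-\varepsilon-o(1)$,
$$\hat\alpha^{-1/4}>M'/2\qquad\text{or}\qquad c_2\,\beta\bigl(\max(\hat\alpha^{-1/4},v_0)\bigr)\le\Omega(M). \tag{16}$$

If $a>5/2$, then $\Omega(M)=O_P(n^{-1/2})$. If $a=5/2$, then $\Omega(M)=O_P(n^{-1/2}\log n)$. Substituting these bounds in (16) proves (iii).

Now let $a<5/2$. The terms of $\Omega(M)$ with $m\le n^{0.9}$ have total expectation $o(M^{2-a})$. With probability tending to one, all the other terms are at most $C\rho_m$. This follows from (6) and (11) for $m\le c_0n$, and from Lemma 1 and monotonicity in $m$ for $m>c_0n$. Hence $\Pr\{\Omega(M)\le CM^{2-a}\}\to1$.

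The inequality $\beta(v)\le CM^{2-a}$ forces $v\ge cM$. This includes the case $a=2$, where $\beta(v)=\log(M'/v)$. The constants do not depend on $\varepsilon$, and $v_0<cM$ for large $n$, so (i) follows. □

## 6. The lower bound on the selected parameter

### 6.1. The Gram matrix of the curves

We now show that a cut-off at a large multiple of $n$ gives a strictly smaller score than no smoothing. The comparison involves components of order $n$, and is made in the space indexed by the curves.

For a sample of $N$ curves with sample covariance $\Gamma'$, define
$$Yf=N^{(a-1)/2}\bigl((X_i,f)\bigr)_{i\le N},\qquad H=YY^*,\qquad \Gamma_N=N^a\Gamma .$$
If $A$ is a bounded nonnegative operator, then $YAY^*=N^{-1}\sum\mu_kz_kz_k^T$. Here the $z_k$ are independent standard normal $N$-vectors, and the $\mu_k$ are the eigenvalues of $\Gamma_N^{1/2}A\Gamma_N^{1/2}$. Put $\bar\mu=N^{-1}\sum\mu_k$ and $\mu^*=\max\mu_k$. Bernstein's inequality, applied on a $1/4$-net of the unit sphere, gives
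$$\Bigl\|N^{-1}\sum\mu_kz_kz_k^T-\bar\mu I\Bigr\|\le C\{\mu^*+(\mu^*\bar\mu)^{1/2}\} \tag{17}$$
with probability at least $1-2e^{-N}$. Thus the high frequencies contribute nearly a multiple of the identity to $H$. The same observation is used in regression by Bartlett, Long, Lugosi and Tsigler (2020).

**Lemma 3.** *There is a probability distribution on $(0,\infty)$, with density at most $Cx^{-1-1/a}$, whose Kolmogorov distance $\zeta$ from the empirical eigenvalue distribution of $H$ satisfies $E\zeta\to0$.*

**Proof.** Proposition 1 with $\alpha=0$, and the monotonicity of $\lambda_k$, give $\lambda_k\sim c_*k^{-a}$ for some $c_*>0$. The weights of $H$ are $\mu_k=N^a\lambda_k$. Removing the terms with $k\le\varepsilon N$ is a change of rank at most $\varepsilon N$. By (17), removing those with $k>N/\varepsilon$ is a change of norm $O(\varepsilon^{a-1})$.

For the remaining terms, $N^{-1}\sum\delta_{\mu_k}$ converges to a finite measure $\pi_\varepsilon$ of compact support. The theorem of Marchenko and Pastur (1967), in the form given by Silverstein and Bai (1995), then gives a limiting eigenvalue distribution whose Stieltjes transform satisfies
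$$z=-\frac1s+\int\frac{\mu\,d\pi_\varepsilon(\mu)}{1+\mu s}.$$
As $\varepsilon\to0$, these distributions are Cauchy in the Lévy metric. Hence $H$ itself has a limiting distribution, and its transform satisfies
$$z=-\frac1s+\int_0^\infty\frac{c_*\,dx}{x^a+c_*s}=-\frac1s+C_*s^{1/a-1},\qquad C_*>0 .$$
Write $s=|s|e^{i\vartheta}$, with $0<\vartheta<\pi$. The condition $\operatorname{Im}z>0$ gives
$$C_*|s|^{1/a}\le\frac{\sin\vartheta}{\sin\{(1-1/a)\vartheta\}}\le C.$$
The equation $zs=-1+C_*s^{1/a}$ now shows that $|s|\le C/|z|$, and then that $s=-1/z+O(|z|^{-1-1/a})$. Stieltjes inversion gives the bound on the density. Since the limit is continuous, convergence holds in Kolmogorov distance. □

### 6.2. The gain from slight smoothing

**Proposition 2.** *Let $\alpha=(LN)^{-4}$, where $L$ exceeds a sufficiently large constant $L_0$. Put $\tau=L^{1-a}$ and $\delta=L^{1/2-a}$. Except with probability $O(e^{-cN})$, for all $m\le N$,*
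$$N^{a-1}\{r_m(\Gamma',0)-r_m(\Gamma',\alpha)\}=g_m+O\{\delta\log(1/\delta)+(N/m)^a\zeta\},$$
*where $0\le g_m\le C\tau$, and $g_m\ge c\tau$ for $m\ge N/2$. The constants do not depend on $L$ or $m$.*

**Proof.** Matrix error terms are measured in operator norm. Apply (17), using (3), to $A=I-S^2$, $A=I-S^4$ and $A=B\Gamma_NB$. This gives numbers $\tau_1\asymp\tau_2\asymp\tau$ such that
$$H':=YS^2Y^*+\tau_1I=H+O(\delta),\qquad YS^4Y^*=H-\tau_2I+O(\delta),\qquad \Gamma_N^{1/2}BY^*=O(\delta).$$
Retaining the first $C'N$ terms in (17), for a large constant $C'$, shows that $H\ge cI$ and $Y\Gamma_NY^*\ge cI$. By (6), the eigenvalues of $H$ satisfy $l_j\le C(N/j)^a$, and $\Gamma_N\le C(Y^*Y+I)$. If we put $J=\Gamma_N^{1/2}Y^*H^{-1}$ and $\Phi=J^*J$, it follows that
$$cH^{-2}\le\Phi\le CI .$$

*The main term.* Let the columns of $U$ be the first $m$ orthonormal eigenvectors of $H'$, so that $H'U=U\Lambda$ with $\Lambda$ diagonal and $\Lambda\ge cI$. Put $\Pi'=UU^T$, and let $\Pi$ be the corresponding projection for $H$. The smoothed components span the range of $S^2Y^*U$. Consequently
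$$N^a\operatorname{tr}\Gamma P_m=\operatorname{tr}(G^{-1}V^*V),$$
where
$$G=U^TYS^4Y^*U=\Lambda-\tau_2I+O(\delta),\qquad V=\Gamma_N^{1/2}S^2Y^*U=JU\Lambda+O(\delta).$$
For large $L_0$, the matrix $G^{-1}\Lambda$ is bounded, and
$$\Lambda G^{-1}\Lambda=\Lambda+\tau_2\Lambda(\Lambda-\tau_2I)^{-1}+O(\delta).$$
Therefore
$$N^a\operatorname{tr}\Gamma P_m=\operatorname{tr}(\Phi H'\Pi')+Ng_m+O(N\delta),\qquad Ng_m\asymp\tau\operatorname{tr}\Phi\Pi' .$$
Since $c\sum_{j\le m}l_j^{-2}\le\operatorname{tr}\Phi\Pi'\le CN$, the term $g_m$ has the stated bounds. At $\alpha=0$, the same calculation gives exactly $\operatorname{tr}(\Phi H\Pi)$.

*The remainder.* We must bound $\|H'\Pi'-H\Pi\|_1$. For $m=N$ it is $O(N\delta)$. For $m<N$, put $y=l_{m+1}$ and write
$$H'\Pi'-H\Pi=\Pi'H'(I-\Pi)-(I-\Pi')H\Pi+\Pi'(H'-H)\Pi .$$
Interchanging $H$ and $H'$ in the first two terms costs $O(N\delta)$ in trace norm. The matrices $\Pi'(I-\Pi)$ and $(I-\Pi')\Pi$ have the same singular values, so
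$$\|H'\Pi'-H\Pi\|_1\le CN\delta+2y\|(I-\Pi')\Pi\|_1 .$$
The $j$th eigenvector $u_j$ of $H$ satisfies $\|(H'-l_j)u_j\|\le C\delta$, while $H'\le y+C\delta$ on the range of $I-\Pi'$. Hence
$$\|(I-\Pi')\Pi\|_1\le\sum_{j\le m}\|(I-\Pi')u_j\|\le\sum_{j\le m}\min\Bigl(1,\frac{C\delta}{l_j-y}\Bigr).$$
Regarded as a function of $l_j$, and set to zero below $y$, the last summand has total variation 2. By Lemma 3, the sum is at most
$$CN\{\delta y^{-1-1/a}\log(y/\delta)+\zeta\}.$$
Since $c\le y\le C(N/m)^a$, the result follows. □

### 6.3. Proof of Theorem 2(ii) and Corollary 1

**Proof of Theorem 2(ii).** The upper bound is part (i). For the lower bound, take $N=n-1$ and average Proposition 2 over the deleted samples. By increasing $L_0$, we can make $\delta\log(1/\delta)$ an arbitrarily small multiple of $\tau$. Fix a small $\varepsilon>0$. Uniformly over the $O(\log n)$ grid points $\alpha=(LN)^{-4}$ with $L\ge L_0$,
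$$cL^{1-a}-o_P(1)\le n^{a-2}\sum_{\varepsilon n<m<n}\{R_m(0)-R_m(\alpha)\}\le CL^{1-a}+o_P(1),$$
where $c$ and $C$ do not depend on $\varepsilon$. At all these points $\nu=c_0n$, so (14) shows that the maximum of $Z_h(\alpha)$ over them is $o_P(n^{2-a})$.

Choose a grid point $\alpha_1$ with $L_0\le L\le q^{1/4}L_0$, and a constant $c_3>0$ with $cL^{1-a}\ge3c_3$ on this range. Then
$$n^{a-2}\{\mathrm{cv}(\alpha_1)-\mathrm{cv}(0)\}\le-3c_3+n^{a-2}\sum_{m\le\varepsilon n}|\mathrm{cv}_m(\alpha_1)-\mathrm{cv}_m(0)|+o_P(1).$$
Next choose $L_1\ge L_0$ with $CL_1^{1-a}\le c_3$. By (13) with $x=\varepsilon n$, uniformly over grid points $0\le\alpha\le(L_1N)^{-4}$,
$$n^{a-2}\{\mathrm{cv}(\alpha)-\mathrm{cv}(0)\}\ge-c_3-n^{a-2}\Omega(\varepsilon n)-o_P(1).$$
By Lemma 2, the middle term on the right of each of these two displays has expected absolute value at most $C\varepsilon^{5/2-a}$. Thus
$$\limsup\Pr\{\hat\alpha\le(L_1N)^{-4}\}\le C\varepsilon^{5/2-a}.$$
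Letting $\varepsilon\to0$ completes the proof. □

The lower bound did not use the assumption that $\sigma$ is not constant.

**Proof of Corollary 1.** Form $Y$ from all $n$ curves. Then
$$\tilde\gamma_k=(n^a\tilde\lambda_k)^{-1/2}S^2Y^*u_k,$$
where $u_k$ is a unit eigenvector of $YS^2Y^*$. Let $A$ be the projection onto frequencies whose absolute values lie between $C'n$ and $2C'n$. For large $C'$, (17) gives $YAY^*\ge cI$. For all $\alpha\le Cn^{-4}$ we have $QS^4\ge cn^4A$. Hence
$$[\tilde\gamma_k,\tilde\gamma_k]\ge cn^{4-a}/\tilde\lambda_k\ge cn^{4-a}/\hat\lambda_1 .$$

For the same values of $\alpha$, (3) and (6) give $\|BY^*\|^2\le\|YBY^*\|\le C$. If $\lambda_k$ is simple, the $k$th eigenvalue of $H$ is separated from the others by an amount of order $n^a$. Smoothing therefore changes $u_k$ and $\tilde\lambda_k$ by $O_P(n^{-a})$. The formula for $\tilde\gamma_k$ then gives $\|\tilde\gamma_k-\hat\gamma_k\|=O_P(n^{-a/2})$. □

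## 7. A fixed number of components

We now prove Theorem 3. Fix $m\le M$. For an operator $T$ near $\Gamma$, let $\mathcal P(T)$ be the orthogonal projection onto the invariant subspace belonging to the eigenvalues of $T$ near $\lambda_1,\dots,\lambda_m$. This map is smooth in operator norm, and $P_m(\Gamma',\alpha)=\mathcal P(S^2\Gamma')$ whenever $S^2\Gamma'$ is near $\Gamma$. Its derivative satisfies
$$(x,\mathcal P'(\Gamma)[T]x)=2\sum_{k\le m}(x,\gamma_k)(x,A_kT\gamma_k),\qquad A_k=\sum_{j>m}\frac{\gamma_j\otimes\gamma_j}{\lambda_k-\lambda_j}.$$
Note that $\lambda_kA_k-I$ is of trace class.

Write $\tau(\alpha)=\operatorname{tr}B\Gamma$. Choose a grid point $\alpha_*$ with $\alpha_*^{-1/4}\asymp Ln^{1/(a+1)}$, where $L$ is a large constant. Let $B_*$ and $\tau_*$ be the values of $B$ and $\tau$ there. Then $n\tau_*\to\infty$. Since $D^a\Gamma$ is bounded,
$$\|B_*\Gamma\|^2\le CL^{-a-1}\tau_*/n,\qquad E\|B_*(\hat\Gamma-\Gamma)\|_2^2\le C\tau_*/n . \tag{18}$$
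In particular, $\|B\hat\Gamma\|\le\|B_*\hat\Gamma\|=o_P(\tau_*)$ for all $\alpha\le\alpha_*$. Split the score as $\mathrm{cv}_m(\alpha)=f(\alpha)+d(\alpha)$, where $f(\alpha)=\operatorname{tr}\hat\Gamma\{I-\mathcal P(S^2\hat\Gamma)\}$ is the error without deletion.

*The effect of deletion.* Put $\Delta_i=X_i\otimes X_i-\hat\Gamma$ and $\Gamma_{is}=\hat\Gamma-s\Delta_i/(n-1)$. Then
$$(n-1)d(\alpha)=\frac1n\sum_i\int_0^1\bigl(X_i,\mathcal P'(S^2\Gamma_{is})[S^2\Delta_i]X_i\bigr)\,ds .$$
For $\alpha\le\alpha_*$, the operator in the integrand differs from its value at $\alpha=0$ by
$$-\mathcal P'(\Gamma)[B\Delta_i]+O\bigl(\|B_*\Gamma_{is}\|\|\Delta_i\|+\|\Gamma_{is}-\Gamma\|\|B_*\Delta_i\|\bigr).$$
The average of $\|B_*\Delta_i\|^2$ is $O_P(\tau_*)$, and $\max_{i,s}\|\Gamma_{is}-\Gamma\|=O_P(n^{-1/2})$. Hence, uniformly in $\alpha\le\alpha_*$,
$$(n-1)\{d(\alpha)-d(0)\}=-\frac2n\sum_i\sum_{k\le m}(X_i,\gamma_k)^2(X_i,A_kBX_i)+o_P(\tau_*).$$
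The first term on the right has mean
$$-2\sum_{k\le m}\lambda_k\operatorname{tr}(A_kB\Gamma)=-2m\tau(\alpha)+o(\tau_*),$$
and standard deviation $O(\{\tau(\alpha)/n\}^{1/2})$. These standard deviations add up to $o(\tau_*)$ over the grid points $\alpha\le\alpha_*$. Therefore, uniformly over those points,
$$n\{d(\alpha)-d(0)\}=-2m\tau(\alpha)+o_P(\tau_*). \tag{19}$$

*The error without deletion.* We always have $f(\alpha)\ge f(0)$. Expanding about the sample eigenspace gives
$$f(\alpha_*)-f(0)=\sum_{k\le m}(v_k,\hat A_kv_k)+O_P(\|B_*\hat\Gamma\|^3),\qquad v_k=B_*\hat\Gamma\hat\gamma_k .$$
By (18), $v_k$ differs from $w_k=B_*(\hat\Gamma-\Gamma)\gamma_k$ by at most $\|B_*\Gamma\|+o_P(\{\tau_*/n\}^{1/2})$.

Given the scores $(X_i,\gamma_k)$, the function $w_k$ is Gaussian. Its mean is $o_P(\{\tau_*/n\}^{1/2})$, and its covariance is
$$\{\lambda_k+o_P(1)\}\,n^{-1}B_*(\Gamma-\lambda_k\gamma_k\otimes\gamma_k)B_* .$$
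Since $\|B_*\Gamma\|=o(\tau_*)$, Chebyshev's inequality gives
$$n(w_k,A_kw_k)=\operatorname{tr}B_*^2\Gamma+o_P(\tau_*)\le\tau_*+o_P(\tau_*).$$
For large $L$, it follows that $n\{f(\alpha_*)-f(0)\}\le\frac32m\tau_*$ with probability tending to one.

*Conclusion.* Combine this with (19). With probability tending to one, for every $m\le M$, the difference $n\{\mathrm{cv}_m(\alpha)-\mathrm{cv}_m(0)\}$ is below $-m\tau_*/3$ at $\alpha_*$. It is above $-m\tau_*/4$ at every grid point with $\tau(\alpha)\le\tau_*/10$. Thus $\tau(\hat\alpha)>\tau_*/10$, and (3) gives $\hat\alpha\ge cn^{-4/(a+1)}$.

The equation $\tilde\lambda_k\tilde\gamma_k=S^2\hat\Gamma\tilde\gamma_k$ implies
$$\tilde\lambda_k\|\tilde\gamma_k''\|\le\|D^2\Gamma\|+\|D^2S^2(\hat\Gamma-\Gamma)\|_2 .$$
The last term decreases with $\alpha$. Its second moment is at most $Cn^{-1}\alpha^{(a-5)/4}$, which is bounded at $\alpha=cn^{-4/(a+1)}$ because $a\ge2$. Lemma 1 bounds $\tilde\lambda_k$ away from zero, so the roughness is $O_P(1)$.

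Finally, $\mathcal P(S^2\hat\Gamma)$ is uniformly close to $\mathcal P(\Gamma)$ for $\alpha$ below a small constant. By (15), one of the finitely many larger grid points can be selected only if $r_m(\hat\Gamma,\alpha)-T_m=o_P(1)$ for all $m\le M$. Since $\lambda_m>\lambda_{m+1}$, this also forces convergence of the projections. □

## 8. Concluding remarks

For the processes covered by Theorems 2(ii) and 3, the truncation point in (1) is itself a tuning parameter. The results support stopping the sum at the components that are of interest.

The exact order of $\hat\alpha$ has been found only for $2\le a<5/2$ and nonconstant $\sigma$. We do not claim that the bounds in Theorem 2(iii) and Theorem 3 are sharp. When $\sigma$ is constant, the limit in (4) is one and the argument of Section 5 gives no upper bound. We have not treated an estimated mean, discretely sampled curves, non-Gaussian data or minimization over a continuum of $\alpha$. In particular, the results suggest a mechanism for the undersmoothing seen by Huang, Shen and Buja, but do not cover their example.

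## References

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* **34** 122–148.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. USA* **117** 30063–30070.

Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. *J. Multivariate Anal.* **12** 136–154.

Huang, J. Z., Shen, H. and Buja, A. (2008). Functional principal components analysis via penalized rank one approximation. *Electron. J. Stat.* **2** 678–695.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23** 110–133.

Lakraj, G. P. and Ruymgaart, F. (2017). Some asymptotic theory for Silverman's smoothed functional principal components in an abstract Hilbert space. *J. Multivariate Anal.* **155** 122–132.

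Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

Pezzulli, S. D. and Silverman, B. W. (1993). Some properties of smoothed principal components analysis for functional data. *Comput. Statist.* **8** 1–16.

Qi, X. and Zhao, H. (2011). Some theoretical properties of Silverman's method for smoothed functional principal component analysis. *J. Multivariate Anal.* **102** 741–767.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer, New York.

Reiss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* **48** 1098–1123.

Rice, J. A. and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. *J. Roy. Statist. Soc. Ser. B* **53** 233–243.

Silverman, B. W. (1996). Smoothed functional principal components analysis by choice of norm. *Ann. Statist.* **24** 1–24.

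Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54** 175–192.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* **109** 278–295.
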